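\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\faq}{\textsf{FAQ}}
\newcommand{\IO}{\textsf{InsideOut}}
\newcommand{\Peel}{\textsf{Peel}}
\newcommand{\faqw}{\mathsf{faqw}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\afw}{\mathsf{afw}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Cand}{\mathsf{Cand}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\cc}{\mathbf c}
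\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}

\title{Approximating Functional Aggregate Queries\\ with Arbitrarily Nested Sums and Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional aggregate query (\faq) applies a sequence of aggregates to a product of input functions. Different aggregates do not commute, so the \faq-width of Abo Khamis, Ngo and Rudra can be unbounded even when the query is a tree. We determine which of these order constraints still matter when a relative error is allowed. We consider queries over the nonnegative reals, without free variables or product aggregates, in which maxima and $\ell_p$-sums alternate arbitrarily often. The exponents $p$ come from a fixed finite set of positive rationals.

We define the \emph{approximate \faq-width}, and give a randomized algorithm that approximates a query $\varphi$ of width at most $w$ within a factor $1+\eps$ in time $f(\varphi,\eps)\cdot N^{O(w^5)}$, where $N$ is the input size. The exponent of $N$ does not depend on the number of alternations. When both the width and the number of alternations are bounded, there is an FPRAS.

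We then prove that this width is the boundary of approximability for every recursively enumerable class of such queries that has bounded arity or bounded fractional hypertree width. If the width is unbounded on the class, then no fixed-parameter algorithm approximates its queries within any computable factor $g(\varphi)$, unless $k$-\textsf{Clique} has a randomized fixed-parameter algorithm.
\end{abstract}

\section{Introduction}

\subsection{Motivating examples}

The hypergraph of each of the following queries is a tree. In each case, however, the order of the aggregates forces variable elimination to build a table on $k$ or more pairwise non-adjacent variables.

\begin{ex}[Power sums of a marginal]\label{ex:power}
For a fixed $p>0$ with $p\ne1$, consider
\[ \Bigl(\sum_{x_1,\dots,x_k}\Bigl(\sum_z\prod_{i=1}^k\psi_i(x_i,z)\Bigr)^p\Bigr)^{1/p}. \]
This number determines the R\'enyi entropy of a mixture of product distributions. Nested power sums, with a different exponent for every variable, are used to bound partition functions~\cite{LI}.
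\end{ex}

\begin{ex}[Decisions about a hidden process]\label{ex:seq}
A hidden Markov chain $z_1,\dots,z_k$ emits observations $x_1,\dots,x_k$. After seeing $x_i$, an agent moves to a state $y_i$. The move multiplies its payoff by $A_i(y_{i-1},y_i)$, and the final reward is $R(y_k,z_k)$. The optimal expected payoff is
\[ \sum_{x_1}\max_{y_1}\cdots\sum_{x_k}\max_{y_k}\sum_{z_1,\dots,z_k}
 R(y_k,z_k)\prod_{i=1}^kO_i(x_i,z_i)\prod_{i=2}^kT_i(z_{i-1},z_i)A_i(y_{i-1},y_i). \]
Discounted sequential testing among many hypotheses is a special case. All domains may be large.
\end{ex}

\begin{ex}[Decisions that choose the evidence]\label{ex:hard}
The first query below is a marginal MAP query. In the second, every decision reaches $z$ through a summed variable.
\[ \max_{y_1,\dots,y_k}\sum_z\prod_{i=1}^k\psi_i(y_i,z),\qquad
 \max_{y_1}\sum_{x_1}\cdots\max_{y_k}\sum_{x_k}\sum_z\prod_{i=1}^k\psi_i(y_i,x_i)\psi'_i(x_i,z). \]
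\end{ex}

The \faq-width~\cite{FAQ} is at least $k$ in all three examples. Under approximation they behave very differently. We shall see that the first two can be approximated arbitrarily well with an exponent that is independent of $k$. The queries in the third are hard to approximate within any factor that depends only on $k$. This paper identifies the structural reason for the difference.

\subsection{The approximate \faq\ problem}

For $0<p<\infty$ let $a\oplus_pb=(a^p+b^p)^{1/p}$, and let $a\oplus_\infty b=\max(a,b)$. Each $(\mathbb R_+,\oplus_p,\times)$ is a commutative semiring. By a theorem of Bohnenblust~\cite{Boh}, no other continuous monotone operation forms a semiring with multiplication on $\mathbb R_+$.

Fix a finite set $\cP$ whose members are positive rationals or $\infty$. Hidden constants may depend on $\cP$. A \emph{query} $\varphi$ consists of a hypergraph $\cH=(V,\cE)$ on the ordered set of variables $V=[n]$, and an exponent $p_v\in\cP$ for each $v\in V$. Edges are nonempty and every variable lies in an edge. We call $v$ a \emph{max variable} if $p_v=\infty$, and a \emph{sum variable} otherwise. A \emph{block} is a maximal run of consecutive variables with the same exponent.

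An \emph{instance} of $\varphi$ supplies a nonempty finite domain $D_v$ for each variable and a \emph{factor} $\psi_e:\prod_{v\in e}D_v\to\mathbb Q_{\ge0}$ for each edge. Its value is
\begin{equation}\label{eq:faq}
 \Phi=\bigoplus^{(1)}_{x_1\in D_1}\cdots\bigoplus^{(n)}_{x_n\in D_n}\psi(\x),
 \qquad\text{where }\psi(\x)=\prod_{e\in\cE}\psi_e(\x_e)\text{ and }\oplus^{(v)}=\oplus_{p_v}.
\end{equation}
This is the \faq\ problem of Abo Khamis, Ngo and Rudra~\cite{FAQ} with semiring aggregates only and no free variables. As in their formulation, the factors on different edges are unrelated inputs.

\subsection{Input and output representation}

Each factor is given by the list of its nonzero entries, with numbers in binary. We write $N\ge2$ for the length of the whole input, including the query and the domains. We assume that no list is empty, since otherwise $\Phi=0$.

An \emph{$\alpha$-approximation} is a randomized algorithm whose output $\hat\Phi$ satisfies $\Phi\le\hat\Phi\le\alpha\Phi$ with probability at least $3/4$. Taking medians reduces the failure probability in the usual way. An \emph{FPRAS} is a $(1+\eps)$-approximation that runs in time polynomial in $N$ and $1/\eps$. Throughout, $0<\eps\le1$.

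\subsection{Paper organization}

Section~\ref{sec:summary} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} collects basic facts. Section~\ref{sec:algo} presents and analyzes the main algorithm. Section~\ref{sec:fpras} treats queries with boundedly many blocks, and Section~\ref{sec:hard} proves the lower bound.

\section{Summary of contributions}\label{sec:summary}

\subsection{Conceptual contribution}

Two variables are \emph{adjacent} if they share an edge. Paths and components refer to this relation. For $C\subseteq V$, let $\partial C$ be the set of variables outside $C$ that are adjacent to $C$. Let $C_v$ be the component of $v$ in the induced hypergraph $\cH[\{v,\dots,n\}]$, and put $U_v=\{v\}\cup\partial C_v$. We write $\rho^*(X)$ for the fractional edge cover number of $X\subseteq V$, and $\fhtw$ for fractional hypertree width.

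When the \IO\ algorithm of~\cite{FAQ} eliminates $v$, it computes a table on $U_v$. The \faq-width of the written ordering is accordingly $\max_v\rho^*(U_v)$. We pay only for the part of the table that earlier maximizations can steer.

\begin{defn}[Shields and approximate \faq-width]
A \emph{control path} is a path, possibly of one variable, that starts at a max variable preceding all other variables of the path. A \emph{shield} for a sum variable $v$ is a set $Z\subseteq V$ that meets every control path ending in $\partial C_v$. Let $\sh(\varphi)$ be the least $w\ge0$ such that every sum variable has a shield $Z$ with $\rho^*(Z)\le w$. The \emph{approximate \faq-width} is
\[ \afw(\varphi)=\max\{\fhtw(\cH),\ \sh(\varphi)\}. \]
\end{defn}

If the factors along a control path enforce equality, then its max variable dictates the value at the other end. This explains the name. Since $\partial C_v$ is itself a shield, $\afw(\varphi)$ is at most the \faq-width of the written ordering. Our theorems apply to the ordering as written, so no search for an equivalent ordering is needed.

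\subsection{Algorithmic contribution}

\begin{thm}\label{thm:main}
Let $w\ge1$ be an integer. Queries with exponents in $\cP$ and $\afw(\varphi)\le w$ have a $(1+\eps)$-approximation that, after preprocessing which depends only on $\varphi$, runs in time
\[ N^{O(w^5)}\cdot\Bigl(\frac{2n\log N}{\eps}\Bigr)^{O(nw^3)}. \]
The total time is at most $f(\varphi,\eps)\cdot N^{O(w^5)}$ for a computable function $f$.
\end{thm}

The second bound follows from the first because $(\log N)^k\le k^{O(k)}N$. Note that the degree of the running time in $1/\eps$ depends on the query. With boundedly many blocks, a simpler algorithm is fully polynomial.

\begin{thm}\label{thm:fpras}
For fixed $w$ and $d$, there is an FPRAS for the queries with exponents in $\cP$, at most $d$ blocks, and $\afw(\varphi)\le w$.
\end{thm}

\subsection{Main technical contributions}

\begin{thm}[Dichotomy]\label{thm:dich}
Let $\cC$ be a recursively enumerable class of queries with exponents in $\cP$ that has bounded arity or bounded fractional hypertree width. Assume that $k$-\textsf{Clique} has no bounded-error randomized fixed-parameter algorithm. Then the following are equivalent, where $f$ and $g$ range over computable functions.
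\begin{itemize}
\item[(a)] The width $\afw$ is bounded on $\cC$.
\item[(b)] $\cC$ has a $(1+\eps)$-approximation running in time $f(\varphi,\eps)N^{O(1)}$.
\item[(c)] $\cC$ has a $g(\varphi)$-approximation running in time $f(\varphi)N^{O(1)}$.
\end{itemize}
If the number of blocks is bounded on $\cC$, they are also equivalent to the existence of an FPRAS.
\end{thm}

The difficult implication is from (a) to (b). One can sample an outer block and recurse on each sample, but this multiplies the running time by a polynomial in $N$ at every alternation. We avoid the recursion in three steps.
\begin{itemize}
\item We replace each $\ell_p$-sum by a quantile and sample each domain once. The value of the query is then certified by a tree of tuples with small branching, called a \emph{witness}.
\item Variable elimination finds the best witness if it is given a short list of relevant tuples on each $U_v$. We build these lists greedily along a tree decomposition that may ignore the order of the aggregates.
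\item The greedy procedure can pick up useless tuples, because a max variable may exploit accidents of the sample. We do not try to recognize them. Instead we use the shields to show that every greedy step also picks up a new element of a small set, which the algorithm never computes. This bounds the number of steps.
\end{itemize}

\subsection{Highlights of the corollaries}

Table~\ref{tab} lists some consequences. If all max variables come last, then no control path ends in $\partial C_v$ for a sum variable $v$, and hence $\afw=\fhtw$. Thus the order of the finite exponents has no effect on our width. In Example~\ref{ex:seq}, the set $\{y_{i-1},y_k\}$ is a shield for $x_i$ when $i\ge2$, and $\{y_k\}$ is a shield for every other sum variable. In Example~\ref{ex:hard}, a shield for $z$ must meet $k$ disjoint, pairwise non-adjacent paths.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}
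\hline
Queries & $\faqw$ & $\afw$ & Result\\
\hline
Nested $\ell_p$-sums, then maxima; $\fhtw\le w$ & unbounded & $\le w$ & time $f(\varphi,\eps)N^{O(w^5)}$\\
Example~\ref{ex:power} & $\ge k$ & $1$ & FPRAS\\
Example~\ref{ex:seq} & $\ge k$ & $\le2$ & time $f(k,\eps)N^{O(1)}$\\
Example~\ref{ex:hard}, either query & $\ge k$ & $k$ & hard within any factor $g(k)$\\
\hline
\end{tabular}
\caption{Exponents come from the fixed set $\cP$. The last row uses the assumption of Theorem~\ref{thm:dich}.}
\label{tab}
\end{table}

\section{Related work}\label{sec:related}

\subsection{Exact evaluation with several aggregates}

The \faq\ framework, \IO, and the analysis of equivalent orderings are from~\cite{FAQ}. Joglekar, Puttagunta and R\'e~\cite{AJAR} studied the same order constraints through hypertree decompositions. In probabilistic inference the corresponding parameter is the constrained induced width~\cite{PD,PSV}. For exact answers the constraints cannot be ignored even with two blocks: counting the answers to conjunctive queries is hard when the quantified star size is unbounded~\cite{DM}.

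\subsection{Approximate counting}

The closest earlier results concern that counting problem, which is the case of~\eqref{eq:faq} with one sum block, then one max block, and $0/1$ factors. Arenas, Croquevielle, Jayaram and Riveros~\cite{ACJR} gave an FPRAS for bounded hypertree width, together with a classification for bounded arity. Focke, Goldberg, Roth and \v Zivn\'y~\cite{FGRZ} extended the FPRAS to bounded $\fhtw$. Theorem~\ref{thm:fpras} includes both algorithmic statements. The latter paper also classifies the parameterized problem in unbounded arity, which our theorems do not cover. It uses the method of Dell, Lapinskas and Meeks~\cite{DLM}, which, like ours, samples each coordinate separately.

Bhattacharyya, Cormode, Fu and Meel~\cite{BCFM} estimate total variation distances by shrinking weighted domains along a tree. Our proof of Theorem~\ref{thm:fpras} has the same shape and uses sensitivity sampling~\cite{LS}. Estimating a sum by a quantile of randomly rescaled terms is the idea behind priority sampling~\cite{DLT}; see also precision sampling~\cite{AKO}. To our knowledge, the shield condition, the greedy construction of the lists, and the classification for arbitrary alternation are new.

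\subsection{Sequential decisions and hardness}

Sparse sampling~\cite{KMN} approximates the value of a decision process with additive error, but it branches over every action at every step. Chen and Goldberg~\cite{CG} approximate optimal stopping problems by nested simulation. Mau\'a, de Campos and Zaffalon~\cite{MCZ} give an approximation scheme for influence diagrams in which both the treewidth and the domains are bounded. Park and Darwiche~\cite{PD} showed that marginal MAP is hard to approximate on polytrees. Our lower bound rests on Grohe's theorem~\cite{Gro} and on Lin's gap theorem for bicliques~\cite{Lin}. The latter already gives the hardness of the first query in Example~\ref{ex:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and subqueries}

Raising all factors to a power $q>0$ and dividing all exponents by $q$ raises $\Phi$ to the power $q$. In the algorithms we may therefore assume that $1\le p_v\le P$ for every sum variable, where $P$ is a constant.\footnote{Since $\Phi$ is monotone and homogeneous in each factor, the new entries may be rounded to rationals with relative error $O(\eps/|\cE|)$. All weights compared in Section~\ref{sec:algo} are then roots of fixed order of rational numbers, so they can be compared exactly. Our error bounds leave room to round the outputs.}

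For a nonnegative function $F$ of the variables in $X\subseteq V$, let $\nm F$ be the result of applying the aggregates of $X$ to $F$, last variable first. Thus $\Phi=\nm\psi$. This is a monotone norm, and $\nm{FG}=\nm F\nm G$ when $F$ and $G$ are functions of disjoint sets of variables. For $S\subseteq X$, monotonicity and the triangle inequality give
\begin{equation}\label{eq:cond}
 \max_{\s}\nm{F(\cdot,\s)}\ \le\ \nm F\ \le\ \sum_{\s}\nm{F(\cdot,\s)},
\end{equation}
where $\s$ ranges over the assignments to $S$.

An assignment to $X$ is \emph{consistent} if, for every edge $e$, its restriction to $e\cap X$ extends to a nonzero entry of $\psi_e$. There are at most $N^{\rho^*(X)}$ consistent assignments, and they can be listed in time $N^{\rho^*(X)+O(1)}$~\cite{GM}. The function $\psi$ vanishes on every extension of an inconsistent assignment.

For $Y\subseteq V$, let $\psi_Y$ be the product of the factors whose edges meet $Y$. Fixing values $\s$ on $\partial Y$ gives a \emph{subquery} with hypergraph $\cH[Y]$ and value $\nm{\psi_Y(\cdot,\s)}$. In $\cH[Y]$ the sets $C_v$ and $\partial C_v$ can only shrink, and no new control paths appear. Hence intersecting bags and shields with $Y$ gives a tree decomposition and shields for the subquery, with no increase in $\rho^*$.

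\subsection{The elimination forest}\label{sec:forest}

Call $v$ an \emph{ancestor} of $u$ if $u\in C_v$; in particular, $v$ is its own ancestor. This relation defines the usual elimination forest. The first variable of a connected set is an ancestor of all its members, and $\partial C_v$ consists of ancestors of $v$. Variable elimination computes the \emph{messages}
\begin{equation}\label{eq:msg}
 f_v(\x_{\partial C_v})=\bigoplus^{(v)}_{x_v}f'_v(\x_{U_v}),
 \qquad\text{where }f'_v=\prod_{e:\,\max e=v}\psi_e\cdot\prod_{u\text{ child of }v}f_u,
\end{equation}
and $\Phi$ is the product of the messages at the roots.

Any reordering that keeps ancestors before their descendants preserves the first variable of every connected set. It therefore preserves the forest, the control paths and the value, both for the query and for each subquery.

Let $M_0$ be the set of max variables that have no sum ancestor. For a sum variable $v$, let $M_v$ be the set of max variables whose nearest sum ancestor is $v$. The \emph{normal ordering} lists $M_0$ first, and then each sum variable $v$ followed immediately by $M_v$. The sum variables, and the variables within each of these sets, keep their original order. This ordering keeps ancestors before descendants.

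\subsection{Tree decompositions}

The \emph{width} of a tree decomposition $(T,\chi)$ is $\max_t\rho^*(\chi(t))$. We take $T$ to be rooted, with at most $2n$ nodes and at most two children per node. Let $V_t$ be the union of the bags in the subtree rooted at $t$, and let $\chi(I)$ be the union of the bags of a set $I$ of nodes. We shall use the fact that a set $X$ contains at most $\rho^*(X)$ pairwise non-adjacent variables. The next two lemmas are standard.

\begin{lmm}\label{lmm:pack}
In any family of connected sets of variables, either $k$ members are pairwise disjoint and non-adjacent, or fewer than $k$ bags together meet all members. In particular, for an integer $w$, a set $Z$ with $\rho^*(Z)\le w$ is covered by at most $w$ bags.
\end{lmm}
\begin{proof}
The nodes whose bags meet a connected set form a subtree. Choose a member whose subtree has the deepest top node, select that node, discard all members that meet its bag, and repeat. The chosen subtrees are pairwise disjoint, whereas two intersecting or adjacent sets meet a common bag. For the last claim, apply this to the singletons of $Z$.
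\end{proof}

Call a set of nodes \emph{closed} if it is closed under lowest common ancestors. Taking the closure at most doubles the size of a set.

\begin{lmm}\label{lmm:lca}
If $I$ is closed and $C$ is a component of $\cH-\chi(I)$, then $\partial C$ is covered by two bags.
\end{lmm}
\begin{proof}
The nodes whose bags meet $C$ lie in one component $T'$ of $T-I$. Since $I$ is closed, $T'$ has at most two neighbors in $I$. A variable of $\partial C$ occurs in a bag of $T'$ and in a bag of $I$, so it occurs in the bag of one of these neighbors.
\end{proof}

\section{The \Peel\ algorithm}\label{sec:algo}

This section proves Theorem~\ref{thm:main}. We may assume that $w\le n$. By exhaustive search we find a tree decomposition of width at most $w$, and for each sum variable a shield with $\rho^*\le w$. We use the normal ordering. For a sufficiently large absolute constant $c_0$, set
\[ \delta=\frac{\eps}{10n},\qquad\eta=\frac{\delta}{4n^2},\qquad
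 L=\Bigl\lceil\Bigl(\frac{2n\log N}{\eps}\Bigr)^{c_0}\Bigr\rceil,\qquad Q=NL. \]
In particular $L\ge1/\eta$. The numbers $n$ and $N$ serve only as upper bounds, and we keep them unchanged when we pass to a subquery.

\subsection{Algorithmic warm-ups}

\subsubsection{Aggregates as quantiles}

\begin{defn}[Witness]
Let $b>0$. A nonempty set $W$ of tuples indexed by $X\subseteq V$ is a \emph{$b$-witness} if the following holds for every tuple of $W$ and every sum variable $v\in X$: the members of $W$ that agree with this tuple before $v$ have at least $b$ different entries at $v$.
\end{defn}

In other words, the trie of $W$ branches at least $b$ ways at each sum variable. It is immediate from the definition that a projection of a $b$-witness is a $b$-witness.

\begin{lmm}\label{lmm:split}
Let $W$ be a $b$-witness and let $0<b'<b$. If $A\subseteq W$ contains no $b'$-witness, then $W\setminus A$ contains a $(b-b')$-witness.
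\end{lmm}
\begin{proof}
We use induction on $|X|$. If $X=\emptyset$, then $A=\emptyset$. Otherwise let $v$ be the first variable. Call an entry at $v$ \emph{heavy} if its continuations in $A$ contain a $b'$-witness. There are fewer than $b'$ heavy entries if $v$ is a sum variable, and none if $v$ is a max variable. Apply the induction hypothesis below each entry that occurs in $W$ and is not heavy.
\end{proof}

We now give each value of a sum variable $Q$ \emph{copies}. Put $\Omega_v=D_v\times[Q]$ for a sum variable, $\Omega_v=D_v$ for a max variable, and $\Omega_X=\prod_{v\in X}\Omega_v$. For $\cc\in\Omega_X$, we always write $\x$ for the underlying tuple of values, and $c_v=(x_v,j_v)$ at sum variables. For a nonnegative function $F$ of the variables in $X$, define
\[ \widetilde F(\cc)=F(\x)\prod_{v\in X\text{ sum}}(Q/j_v)^{1/p_v}. \]

\begin{lmm}\label{lmm:quant}
Let $0<\beta\le1$ and $\tau>0$.
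\begin{itemize}
\item[(a)] If $\{\widetilde F\ge\tau\}$ contains a $\beta Q$-witness, then $\nm F\ge\beta^{|X|}\tau$.
\item[(b)] The set $\{\widetilde F\ge\nm F\}$ contains a $(1-\delta)Q$-witness.
\end{itemize}
\end{lmm}
\begin{proof}
We use induction on $|X|$, the case $X=\emptyset$ being trivial. Let $v$ be the first variable, and put $p=p_v$ and $F_a=\nm{F(a,\cdot)}$ for $a\in D_v$. If $p=\infty$, both claims follow directly from the induction hypothesis. Otherwise $\nm F^p=\sum_aF_a^p$.

For (a), put $\tau'=\beta^{|X|-1}\tau$. By induction, every first entry $(a,j)$ of the witness satisfies $F_a\ge\tau'(j/Q)^{1/p}$, that is, $j\le Q(F_a/\tau')^p$. At most $Q(\nm F/\tau')^p$ pairs satisfy this inequality, and the witness has at least $\beta Q$ first entries. Hence $\nm F\ge\beta^{1/p}\tau'\ge\beta\tau'$.

For (b), we may assume $\nm F>0$. Take as first entries all $(a,j)$ with $j\le Q(F_a/\nm F)^p$. There are at least $Q-|D_v|\ge(1-\delta)Q$ of them. Below each one, induction gives a witness on which $\widetilde F\ge F_a(Q/j)^{1/p}\ge\nm F$.
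\end{proof}

\subsubsection{One sample for all levels}

For every sum variable $v$, keep each element of $\Omega_v$ independently with probability $L/Q$. Keep all values of the max variables. A tuple is \emph{sampled} if all its entries are kept, and a witness is sampled if all its tuples are.

\begin{lmm}\label{lmm:sample}
Let $A\subseteq\Omega_X$ be fixed independently of the sample, and let $\eta/2\le\beta\le1$. With probability at least $1-1/(100n^2)$, both of the following hold.
\begin{itemize}
\item[(a)] If $A$ contains a $\beta Q$-witness, then it contains a sampled $(1-\delta)\beta L$-witness.
\item[(b)] If $A$ contains no $\beta Q$-witness, then it contains no sampled $(1+\delta)\beta L$-witness.
\end{itemize}
\end{lmm}
\begin{proof}
Call a prefix \emph{good} if its continuations in $A$ contain a $\beta Q$-witness. This notion does not depend on the sample. A full tuple is good if and only if it lies in $A$. A prefix followed by a max variable is good if and only if it has a good one-step extension. A prefix followed by a sum variable is good if and only if it has at least $\beta Q$ of them.

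Consider a prefix followed by a sum variable, and count its good extensions whose new entry is kept. By the Chernoff bound, except with probability $\exp(-\delta^2\beta L/3)$, this count is at least $(1-\delta)\beta L$ if the prefix is good, and less than $(1+\delta)\beta L$ if it is not. There are at most $n(NQ)^n$ prefixes. By the choice of $L$, all these bounds hold together with the claimed probability.

For (a), start at the empty prefix and follow all good extensions whose entries are kept. For (b), backward induction shows that every prefix of a sampled $(1+\delta)\beta L$-witness in $A$ is good, including the empty prefix.
\end{proof}

\subsubsection{Finding a witness when the lists are short}

\begin{lmm}\label{lmm:search}
Let $S\subseteq V$ satisfy $\rho^*(S)\le10w^2$. Over arbitrary finite domains, let $\Psi$ be a product of nonnegative factors: one on each edge, one on $U_v$ for each sum variable $v$, and one on $S$. Suppose that each factor is given by a list of size at most $\Delta$. Given integers $b_v\ge1$, consider the witnesses $W$ over $V$ that branch at least $b_v$ ways at each sum variable $v$. In time $(\Delta N)^{O(w^3)}\prod_vb_v$ one can compute $\max_W\min_{\cc\in W}\Psi(\cc)$, taken to be $0$ if there is no such witness. If it is positive, one can also find an optimal witness with $\prod_vb_v$ tuples.
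\end{lmm}
\begin{proof}
The optimum is the value of the query on $\Psi$ in which each sum variable $v$ takes the $b_v$-th largest of its arguments, or $0$ if there are fewer. This aggregate commutes with multiplication by a nonnegative constant, so variable elimination applies. We eliminate the groups $\{v\}\cup M_v$ from last to first, and then $M_0$.

Between two steps, every eliminated max variable has an eliminated sum ancestor. Hence the eliminated variables induce components of the form $C_u$ with $u$ a sum variable. Call such a component \emph{marked} if it meets $S$. At most $10w^2$ components are marked. Apart from the factor on $S$, every factor that meets $C_u$ has all its variables in $C_u\cup\partial C_u$. We can therefore keep one message on $\partial C_u$ for each unmarked component, and one \emph{joint} message that absorbs the factor on $S$ and all marked components. The variables of the joint message are the remaining variables of $S$ and the sets $\partial C_u$ of the marked components.

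To eliminate $\{v\}\cup M_v$, we multiply the factors and messages that involve these variables, and include the joint message if $C_v$ meets $S$. If $C_v$ misses $S$, the joint message has no variable in $C_v$, because $\partial C_u$ meets $C_v$ only when $C_u\subseteq C_v$. The result is thus a message on $\partial C_v$ or the new joint message. An assignment to $v$ and the variables of the result can contribute only if it agrees with a listed entry on $U_v$. In the joint case it must also agree with a listed entry on $S$, and on $U_u$ for every other marked component $C_u$. These entries determine the assignment, so there are $\Delta^{O(w^2)}$ assignments to consider.

For each of them we must maximize a product over $M_v$. A max variable in $\partial C_u$ is a control path by itself, so it belongs to every shield for $u$. Hence $\rho^*(\partial C_u\cap M_v)\le w$. Restrict every bag to $M_v$. For each eliminated component $C_u$, add $\partial C_u\cap M_v$ to every bag that originally met $C_u$. Finally, add to all bags the variables of the joint message that lie in $M_v$.

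This is a tree decomposition for the product, since the bags meeting $C_u$ form a subtree in which every variable of $\partial C_u$ occurs. An original bag meets at most $w$ components, so the width is at most $w+w^2+10w^2(1+w)$. Only assignments consistent with the factors on the edges matter, and each bag has $\Delta^{O(w^3)}$ of those. Dynamic programming finds the maximum. The set $M_0$ is handled in the same way.

To obtain a witness, store with each message entry the $b_v$ best values of $v$, and for each of them a best assignment to $M_v$. Then follow the stored choices from the first group to the last.
\end{proof}

\subsection{The algorithm}\label{sec:peel}

\paragraph{Reference values.}
Let $I_0$ be a given set of at most two nodes. For now, assume that the following numbers are fixed before the sample is drawn and can be looked up. For every closed $I\supseteq I_0$ with $\chi(I)\ne\emptyset$, every component $C$ of $\cH-\chi(I)$, and every consistent assignment $\s$ to $\partial C$, we have a \emph{reference value} between $\nm{\psi_C(\cdot,\s)}$ and $2\nm{\psi_C(\cdot,\s)}$. Section~\ref{sec:ref} computes these values.

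\paragraph{Scores.}
Fix a node $t$ and a sum variable $v$ with shield $Z$. By Lemma~\ref{lmm:pack}, the bags of at most $w+1$ nodes cover $Z\cup\{v\}$. Let $I$ be the closure of these nodes together with $t$ and $I_0$. Then $|I|\le2(w+4)\le10w$. Put
\[ S=\chi(I)\cap V_t,\qquad Y=V_t\setminus S,\qquad\kappa=N^{10w^2}. \]
We have $\rho^*(S)\le10w^2$, so $S$ has at most $\kappa$ consistent assignments. Since $\chi(t)\subseteq S$, the set $Y$ is a union of components of $\cH-\chi(I)$, and $\partial Y\subseteq S$.

For a consistent assignment $\s$ to $S$, let $\lambda(\s)$ be the product of the reference values of these components. Then
\begin{equation}\label{eq:lambda}
 \nm{\psi_Y(\cdot,\s)}\le\lambda(\s)\le2^n\nm{\psi_Y(\cdot,\s)}.
\end{equation}
Set $\lambda(\s)=0$ if $\s$ is inconsistent. The \emph{score} of $\cc\in\Omega_{V_t}$ is
\[ h_{t,v}(\cc)=\frac{\psi_Y(\x)}{\lambda(\x_S)}\prod_{u\in Y\text{ sum}}(Q/j_u)^{1/p_u}, \]
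or $0$ if $\lambda(\x_S)=0$. Finally, set
\[ \theta=\frac{(\eta/4)^n}{2\kappa},\qquad
 \Gamma=\Bigl(\frac{\kappa^2(3/\eta)^{2n}}{\theta}\Bigr)^P,\qquad
 J=100n^2\kappa\,\Gamma\bigl(2L(2+\log_2\Gamma)\bigr)^n. \]
Note that $J=N^{O(w^2)}L^{O(n)}$. Algorithm~\ref{algo} builds a list $\List_{t,v}$ of sampled tuples on $U_v\cap V_t$ for each of the at most $2n^2$ pairs $(t,v)$.

\begin{algorithm}[ht]
\caption{\Peel}\label{algo}
\begin{algorithmic}[1]
\State Draw the sample. Abort if some value has more than $2L$ kept copies.
\For{each node $t$, children before parents}
 \For{each sum variable $u$}
  \State \parbox[t]{0.82\linewidth}{Let $\Cand_{t,u}$ consist of the sampled tuples on $U_u\cap V_t$ whose values on $U_u\cap\chi(t)$ are consistent and whose restriction to $U_u\cap V_{t'}$ lies in $\List_{t',u}$ for each child $t'$.\strut}
 \EndFor
 \For{each sum variable $v$}
  \State $\List_{t,v}\gets\emptyset$
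  \Loop
   \State \parbox[t]{0.78\linewidth}{Find a sampled $\eta L$-witness $W$ over $V_t$, with at most $L^n$ tuples, such that every $\cc\in W$ satisfies $h_{t,v}(\cc)\ge\theta$, $\ \cc_{U_v\cap V_t}\notin\List_{t,v}$, and $\cc_{U_u\cap V_t}\in\Cand_{t,u}$ for all sum variables $u$. If there is none, leave the loop.\strut}\label{ln:find}
   \State Add $\cc_{U_v\cap V_t}$ to $\List_{t,v}$ for all $\cc\in W$.
   \State Abort if this loop has found more than $J$ witnesses.
  \EndLoop
 \EndFor
\EndFor
\State \parbox[t]{0.9\linewidth}{Return the maximum of $\min_{\cc\in W}\widetilde\psi(\cc)$ over the sampled $(1-3\delta)L$-witnesses $W$ over $V$ whose tuples satisfy $\cc_{U_v}\in\List_{\mathrm{root},v}$ for all sum variables $v$. Return $0$ if there is none.}\label{ln:out}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{The lists are short}

Fix a pair $(t,v)$ with its sets $S$ and $Y$, and write $h=h_{t,v}$. Let $R$ be the set of variables in $Y$ at which no control path of $\cH[Y]$ ends. Equivalently, $R$ consists of the variables that have no max ancestor in the elimination forest of $\cH[Y]$. Thus $R$ contains only sum variables and is closed under taking ancestors in that forest. The shield $Z$ and the variable $v$ lie outside $Y$, so
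\begin{equation}\label{eq:shield}
 U_v\cap V_t\subseteq S\cup R.
\end{equation}

\begin{lmm}\label{lmm:core}
There is a set $\Core\subseteq\Omega_{S\cup R}$, independent of the sample, with the following properties.
\begin{itemize}
\item[(a)] The expected number of sampled tuples in $\Core$ is at most $J/(100n^2)$.
\item[(b)] Every $(\eta Q/2)$-witness contained in $\{h\ge\theta\}$ has a tuple $\cc$ with $\cc_{S\cup R}\in\Core$.
\end{itemize}
\end{lmm}
\begin{proof}
Fix an assignment $\s$ to $S$ with $\lambda(\s)>0$. Apply~\eqref{eq:msg} to the subquery on $Y$ determined by $\s$, and put $g_u=f'_u/f_u$, with $0/0=0$. The function $g_u$ depends only on $\s$ and the values of the ancestors of $u$ in $\cH[Y]$. We have $g_u\le1$ at max variables and $\sum_{x_u}g_u^{p_u}\le1$ at sum variables. Wherever $\psi_Y(\cdot,\s)$ is positive, the messages telescope and give
\[ \psi_Y(\x_Y,\s)=\nm{\psi_Y(\cdot,\s)}\prod_{u\in Y}g_u. \]

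For a sum variable $u\in Y$, define its \emph{rank} to be $r^{\s}_u=j_u/(Qg_u^{p_u})\in(0,\infty]$. For any fixed earlier entries in $Y$ and any $r>0$,
\begin{equation}\label{eq:rank}
 \bigl|\{c_u\in\Omega_u:r^{\s}_u\le r\}\bigr|\le\sum_{x_u}rQg_u^{p_u}\le rQ.
\end{equation}
Moreover, if $\x_S=\s$ and $h(\cc)>0$, then~\eqref{eq:lambda} gives
\begin{equation}\label{eq:score}
 h(\cc)\le\prod_{u\in Y\text{ sum}}(r^{\s}_u)^{-1/p_u}.
\end{equation}
The ranks of the variables in $R$ depend only on $\s$ and $\cc_R$. We can therefore define
\[ \Core=\Bigl\{\cc\in\Omega_{S\cup R}:\ \lambda(\x_S)>0\ \text{ and }\ \prod_{u\in R}\max(1,r_u^{\x_S})\le\Gamma\Bigr\}. \]

To prove (a), fix $\s$ and group the admissible tuples $\cc_R$ by the integers $k_u=\lceil\log_2\max(1,r^{\s}_u)\rceil$, $u\in R$. There are at most $(2+\log_2\Gamma)^n$ groups. Choosing the entries in order and using~\eqref{eq:rank}, we see that a group has at most $\prod_{u\in R}(2^{k_u}Q)\le2^n\Gamma Q^{|R|}$ tuples. Let $m$ be the number of sum variables in $S$. There are at most $\kappa$ choices of $\s$, each with $Q^m$ choices of copies. Each tuple is sampled with probability $(L/Q)^{m+|R|}$. Multiplying these bounds proves (a).

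To prove (b), walk down the trie of the witness, choosing a uniformly random child at each step. Fix any $\s$ with $\lambda(\s)>0$, whether or not the walk takes these values on $S$. By~\eqref{eq:rank}, conditioned on the earlier steps, the event $r^{\s}_u\le r$ has probability at most $2r/\eta$. Hence
\[ \mathbb E\bigl[\max(1,1/r^{\s}_u)^{1/2}\bigm|\text{earlier steps}\bigr]
 \le1+\int_1^\infty\frac{2}{\eta z^2}\,dz\le\frac3\eta. \]
Let $\Pi^{\s}=\prod_u\max(1,1/r^{\s}_u)$, where $u$ ranges over all sum variables of $Y$. It follows that $\mathbb E\sqrt{\Pi^{\s}}\le(3/\eta)^n$. Summing over the at most $\kappa$ choices of $\s$, we find a tuple $\cc$ of the witness that satisfies $\Pi^{\s}\le\kappa^2(3/\eta)^{2n}$ for all $\s$ at once.

Now take $\s=\x_S$, which has $\lambda(\s)>0$ because $h(\cc)\ge\theta$. Since $1\le p_u\le P$, inequality~\eqref{eq:score} yields
\[ \theta\le h(\cc)\le\Pi^{\s}\prod_{u\in R}\max(1,r^{\s}_u)^{-1/P}. \]
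By the definition of $\Gamma$, this shows that $\cc_{S\cup R}\in\Core$.
\end{proof}

\begin{lmm}\label{lmm:abort}
\Peel\ aborts with probability at most $1/20$.
\end{lmm}
\begin{proof}
By the Chernoff bound, the first line aborts with probability at most $nNe^{-L/3}\le1/100$.

Fix $(t,v)$. By Lemma~\ref{lmm:core}(b), the set $\{\cc:h(\cc)\ge\theta,\ \cc_{S\cup R}\notin\Core\}$ contains no $(\eta Q/2)$-witness. By Lemma~\ref{lmm:sample}(b), it contains no sampled $\eta L$-witness, except with probability $1/(100n^2)$. By Markov's inequality, $\Core$ has at most $J$ sampled tuples, except with the same probability.

Suppose that both events hold. Then each witness found in line~\ref{ln:find} has a tuple $\cc$ such that $\cc_{S\cup R}$ is a sampled element of $\Core$. By~\eqref{eq:shield}, this element determines $\cc_{U_v\cap V_t}$, which enters $\List_{t,v}$ in this very iteration. Different iterations therefore give different elements, and at most $J$ witnesses are found. A union bound over the pairs $(t,v)$ completes the proof.
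\end{proof}

\subsubsection{The lists suffice}

\begin{lmm}\label{lmm:correct}
The probability that \Peel\ does not abort and returns a value outside $[\Phi,(1+2\eps/3)\Phi]$ is at most $1/20$.
\end{lmm}
\begin{proof}
If $\Phi=0$, then $\widetilde\psi$ vanishes and the output is $0$. Assume that $\Phi>0$. We apply Lemma~\ref{lmm:sample} below to at most $2n^2+2$ fixed sets. All these applications succeed except with probability $4/100$, and we assume that they do.

\emph{Upper bound.} By Lemma~\ref{lmm:quant}(a), the set $\{\widetilde\psi>(1-4\delta)^{-n}\Phi\}$ contains no $(1-4\delta)Q$-witness. Since $(1+\delta)(1-4\delta)\le1-3\delta$, it contains no sampled $(1-3\delta)L$-witness. The output is therefore at most $(1-4\delta)^{-n}\Phi\le(1+2\eps/3)\Phi$.

\emph{Lower bound.} By Lemmas~\ref{lmm:quant}(b) and~\ref{lmm:sample}(a), there is a sampled $(1-2\delta)L$-witness $W^*$ on which $\widetilde\psi\ge\Phi$. We shrink $W^*$ as the algorithm runs, so that its tuples project into all completed lists. We show that completing one list reduces the branching by at most $2\eta L$. The total loss is then at most $4n^2\eta L=\delta L$. Hence the final $W^*$ is among the witnesses considered in line~\ref{ln:out}, and the output is at least $\Phi$.

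Consider the pair $(t,v)$. Define a function of the variables outside $Y$ by
\[ G(\x_{V\setminus Y})=\lambda(\x_S)\prod_{e\cap Y=\emptyset}\psi_e(\x_e). \]
Then $\widetilde\psi(\cc)=h(\cc_{V_t})\,\widetilde G(\cc_{V\setminus Y})$; both sides vanish when $\lambda(\x_S)=0$. Once $S$ is fixed to $\s$, the function $\psi_Y$ and the remaining factors depend on disjoint sets of variables. So~\eqref{eq:lambda} gives $\nm{G(\cdot,\s)}\le2^n\nm{\psi(\cdot,\s)}$, and~\eqref{eq:cond} gives $\nm G\le2^n\kappa\Phi$.

A $(\eta Q/2)$-witness in $\{\widetilde G\ge\Phi/\theta\}$ would imply $\nm G\ge(\eta/2)^n\Phi/\theta=2^{n+1}\kappa\Phi$ by Lemma~\ref{lmm:quant}(a). So there is none, and this set contains no sampled $\eta L$-witness either. Every tuple of $W^*$ with $h<\theta$ projects into this set. Projections of witnesses are witnesses, so these tuples contain no $\eta L$-witness. By Lemma~\ref{lmm:split}, we can discard them at a loss of $\eta L$.

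The remaining tuples have $h\ge\theta$. They project into every $\Cand_{t,u}$, because they project into the lists of the children of $t$ and $\psi$ is positive on them. Consider those that do not project into the completed $\List_{t,v}$. If they contained an $\eta L$-witness, its projection to $V_t$, trimmed to at most $L^n$ tuples, would satisfy the conditions of line~\ref{ln:find}. The loop would then not have ended. By Lemma~\ref{lmm:split}, we can discard these tuples too, at a further loss of $\eta L$.
\end{proof}

\begin{prop}\label{prop:peel}
Given the reference values, \Peel\ is a $(1+\eps)$-approximation and runs in time $N^{O(w^5)}L^{O(nw^3)}$.
\end{prop}
\begin{proof}
Correctness follows from Lemmas~\ref{lmm:abort} and~\ref{lmm:correct}. Every completed list has at most $JL^n$ tuples, so every $\Cand_{t,u}$ has at most $(JL^n)^2N^w(2L)^n$ tuples.

We implement line~\ref{ln:find} by Lemma~\ref{lmm:search} over the sampled domains. Sum variables in $V_t$ have $b_u=\lceil\eta L\rceil$. Variables outside $V_t$ get one dummy value and $b_u=1$. The factors are as follows.
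\begin{itemize}
\item On $S$ we put $1/\lambda$, with value $0$ where $\lambda=0$.
\item On an edge $e$ that meets $Y$ we put $\psi_e$. On any other edge we put the indicator that $\x_{e\cap V_t}$ extends to a nonzero entry of $\psi_e$. The factor on $S$ already implies this condition.
\item On $U_u$ we put the indicator of $\Cand_{t,u}$, multiplied by $(Q/j_u)^{1/p_u}$ if $u\in Y$. For $u=v$ we also remove the tuples of $\List_{t,v}$.
\end{itemize}
Each factor has a list of size at most $\Delta=N^{O(w^2)}L^{O(n)}$, and the required witness exists if and only if the optimum is at least $\theta$. Line~\ref{ln:out} is handled in the same way, with $S=\emptyset$ and the root lists. There are $O(n^2J)$ searches in total.
\end{proof}

\subsection{Computing the reference values}\label{sec:ref}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a connected set $C$ a \emph{piece} if $\partial C$ is covered by two bags. There are at most $2^nN^{2w}$ pairs consisting of a piece $C$ and a consistent assignment $\s$ to $\partial C$. We approximate $\nm{\psi_C(\cdot,\s)}$ within a factor $2$ for all these pairs, in order of increasing $|C|$.

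For the pair $(C,\s)$, we run \Peel\ with $\eps=1$ and fresh randomness on the corresponding subquery, in its normal ordering. We use the inherited bags and shields, and let $I_0$ consist of two nodes whose bags cover $\partial C$.

We check that the reference values for this run are available. Let $I\supseteq I_0$ be closed with $\chi(I)\cap C\ne\emptyset$, and let $C'$ be a component of $\cH[C]-\chi(I)$. Since $\partial C\subseteq\chi(I)$, the set $C'$ is also a component of $\cH-\chi(I)$. By Lemma~\ref{lmm:lca} it is a piece, and it is smaller than $C$. An assignment that is consistent for the subquery, together with $\s$, is consistent for the original instance. So the required value has already been computed.

For each pair we take the median of $O(n+w\log N)$ runs. Then all values are correct with probability at least $9/10$. Finally we run \Peel\ on the whole query with $I_0=\emptyset$ and the given $\eps$. Its reference values are available by Lemma~\ref{lmm:lca}, and it fails with probability at most $1/10$. The running times of all these runs add up to the bound claimed, by Proposition~\ref{prop:peel}.
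\end{proof}

\section{Queries with boundedly many blocks}\label{sec:fpras}

\begin{proof}[Proof of Theorem~\ref{thm:fpras}]
Marx's algorithm~\cite{Marx} finds in polynomial time a tree decomposition of width $w'=O(w^3)$. Add a new root with an empty bag. We use induction on $d$, the case $d=0$ being trivial. Recursive calls are made on subqueries, which inherit the decomposition and the bound on $\sh$. We make polynomially many calls and amplify each of them. Let $X$ be the first block.

\emph{Case 1: $X$ consists of max variables.} Then $X\subseteq M_0$. Each component of $\cH-M_0$ is a set $C_u$ with $u$ a sum variable, and it has fewer than $d$ blocks. The set $\partial C_u$ consists of max variables, so $\rho^*(\partial C_u)\le w$. For each consistent assignment to $\partial C_u$, approximate the subquery on $C_u$ within a factor $1+\eps/(2n)$. Then maximize over $M_0$ as in the proof of Lemma~\ref{lmm:search}, on a decomposition of width at most $w'(1+w)$.

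\emph{Case 2: $X$ has a finite exponent $p$.} Then $\Phi^p=\sum_{\x_X}F(\x_X)$, where $F(\x_X)=\nm{\psi(\x_X,\cdot)}^p$. Put $Y_t=V_t\setminus\chi(t)$, $X_t=X\cap Y_t$ and $\zeta=\eps/(30n)$. From the leaves up, we build nonnegative weights $\omega_t$, supported on polynomially many assignments to $X_t$, such that
\begin{equation}\label{eq:coreset}
 \sum_{\x}\omega_t(\x)F(\x,\y)=(1\pm\zeta)^{n_t}\sum_{\x}F(\x,\y)
 \quad\text{for every assignment $\y$ to $X\setminus X_t$}.
\end{equation}
Here $n_t$ is the number of nodes in the subtree of $t$.

The set $X_t$ is the disjoint union of the sets $X_{t'}$ of the children and a remainder covered by their bags. Let $\omega$ be the product of the weights of the children and the indicator that the values on the remainder are consistent. It has polynomial support and satisfies~\eqref{eq:coreset} with exponent $n_t-1$.

We now reduce its support. Put $\kappa'=N^{w'}$. For each consistent assignment $\s$ to $\chi(t)$, let $a_{\s}(\x)=\nm{\psi_{Y_t}(\x,\cdot,\s)}^p$. Let $b_{\s}(\y)$ be the corresponding quantity for the other factors, or $0$ if $\y$ disagrees with $\s$. By~\eqref{eq:cond},
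\[ \max_{\s}a_{\s}(\x)b_{\s}(\y)\le F(\x,\y)\le(\kappa')^p\max_{\s}a_{\s}(\x)b_{\s}(\y). \]
By induction, compute estimates $a_{\s}\le\hat a_{\s}\le2a_{\s}$ on the support of $\omega$. Define
\[ A_{\s}=\sum_{\x}\omega(\x)\hat a_{\s}(\x),\qquad
 \gamma(\x)=\sum_{\s:A_{\s}>0}\frac{\hat a_{\s}(\x)}{A_{\s}},\qquad
 \mu(\y)=\sum_{\x}\omega(\x)F(\x,\y). \]
Then $\sum_{\x}\omega(\x)\gamma(\x)\le\kappa'$ and $\mu(\y)\ge A_{\s}b_{\s}(\y)/2$. Hence $F(\x,\y)\le2(\kappa')^p\gamma(\x)\mu(\y)$ on the support of $\omega$.

If $\omega\gamma$ vanishes, then so does $\mu$, and we take $\omega_t=0$. Otherwise draw $k$ independent tuples from the distribution $\pi$ proportional to $\omega\gamma$, and give each drawn $\x$ the weight $\omega(\x)/(k\pi(\x))$. For each $\y$, the random variable $\omega(\x)F(\x,\y)/\pi(\x)$ has mean $\mu(\y)$ and is at most $2(\kappa')^{p+1}\mu(\y)$. There are at most $N^n$ assignments $\y$. By the Chernoff bound, $k=O((\kappa')^{p+1}\zeta^{-2}n\log N)$ draws give~\eqref{eq:coreset} at all nodes with probability at least $9/10$.

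At the root we have $X_t=X$. We approximate $F$ recursively on the support of $\omega_t$, and take the $p$-th root of the weighted sum. Rescaling the result makes the error one-sided.
\end{proof}

\section{Hardness when the width is unbounded}\label{sec:hard}

We use two published results.

\begin{thm}[Grohe~\cite{Gro}]\label{thm:grohe}
For every recursively enumerable class of hypergraphs of bounded arity and unbounded treewidth, $k$-\textsf{Clique} has a fixed-parameter reduction to constraint satisfaction on hypergraphs from the class, with listed relations and with the hypergraph as parameter.
\end{thm}

\begin{thm}[Lin~\cite{Lin}]\label{thm:lin}
Let $k\equiv5\pmod 6$, and let $G$ be a graph whose number $\nu$ of vertices is sufficiently large in terms of $k$. A fixed-parameter algorithm computes a bipartite graph with sides $A$ and $B$, and an integer $q$ depending only on $k$, with the following properties. If $G$ has a $k$-clique, then some $q$ distinct vertices of $A$ have at least $\nu^{6/(k+1)}$ common neighbors. Otherwise any $q$ distinct vertices of $A$ have at most $(k+1)!$ common neighbors.
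\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Theorem~\ref{thm:main} shows that (a) implies (b), and (b) clearly implies (c). For boundedly many blocks, (a) gives an FPRAS by Theorem~\ref{thm:fpras}, and an FPRAS gives (c). It remains to suppose that (c) holds while $\afw$ is unbounded, and to solve $k$-\textsf{Clique}.

Suppose first that $\fhtw$ is unbounded on $\cC$. Then $\cC$ has bounded arity and unbounded treewidth. With $0/1$ factors, $\Phi>0$ if and only if the corresponding constraints are satisfiable. Any multiplicative approximation decides this, so Theorem~\ref{thm:grohe} applies.

Now suppose that $\fhtw\le w$ on $\cC$, so that $\sh$ is unbounded. Let $(G,k)$ be an instance of \textsf{Clique}. By adding universal vertices we may assume that $k\equiv5\pmod6$. Let $q$ be as in Theorem~\ref{thm:lin}. Enumerate $\cC$ until a query $\varphi$ with $\sh(\varphi)>qw$ appears. It has a sum variable $v$ for which no union of $q$ bags, in a decomposition of width at most $w$, is a shield. By Lemma~\ref{lmm:pack}, there are control paths $P_1,\dots,P_q$ that end in $\partial C_v$ and are pairwise disjoint and non-adjacent. Each starts before $v$, and hence outside $C_v$. Cut each path at its first variable in $\partial C_v$. The paths then avoid $C_v$.

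Add isolated vertices to $G$ until Theorem~\ref{thm:lin} applies and
\begin{equation}\label{eq:gap}
 \nu^{6/(k+1)}>g(\varphi)^{p_v}(k+1)!.
\end{equation}
Construct the bipartite graph, and assign each vertex of $A$ independently and uniformly to one of $q$ classes $A_1,\dots,A_q$. Discard the trial if a class is empty. Give domain $A_i$ to the variables of $P_i$, domain $B$ to those of $C_v$, and a one-element domain to all others.

Let $\psi_e$ be the indicator of the following conditions: the variables of $e\cap C_v$ are equal; the variables of each $e\cap P_i$ are equal; and if both sets are nonempty, their two values are adjacent in the bipartite graph. An edge meets at most one path, so each factor has at most $|A||B|$ nonzero entries.

Each of the sets $P_1,\dots,P_q,C_v$ is connected, and each $P_i$ is adjacent to $C_v$. Thus $\psi=1$ exactly when each $P_i$ carries a single value $a_i$, and $C_v$ carries a single common neighbor of $a_1,\dots,a_q$. Apart from the first variable of each of these sets, every variable has at most one contributing value given the earlier ones. The first variable of $C_v$ is $v$, and the first variables of the paths are max variables that precede $v$. Therefore
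\[ \Phi=\max_{a_1\in A_1,\dots,a_q\in A_q}\bigl|\{b\in B:\ b\text{ is adjacent to all of }a_1,\dots,a_q\}\bigr|^{1/p_v}. \]

If $G$ has no $k$-clique, then $\Phi^{p_v}\le(k+1)!$. If it has one, then $\Phi^{p_v}\ge\nu^{6/(k+1)}$ with probability at least $q^{-q}$. By~\eqref{eq:gap}, a $g(\varphi)$-approximation distinguishes the two cases. We run $O(q^q)$ trials and amplify the approximation in each. Since $\varphi$ depends computably on $k$, this is a bounded-error randomized fixed-parameter algorithm for $k$-\textsf{Clique}.
\end{proof}

\section{Concluding remarks}

For the classes covered by Theorem~\ref{thm:dich}, and under its assumption, there are exactly two obstacles to approximation. One is a hypergraph of large width. The other is a single sum that many earlier maximizations reach along disjoint, non-adjacent control paths. The number of alternations is not an obstacle.

Three questions remain. First, we do not know whether the running time in Theorem~\ref{thm:main} can be improved to $f(\varphi)\cdot\mathrm{poly}(N,1/\eps)$ for fixed width and unboundedly many blocks. Example~\ref{ex:seq} is a natural test case. Second, the classification leaves out classes in which both the arity and the fractional hypertree width are unbounded. There the results of~\cite{FGRZ} suggest a parameter based on adaptive width. Third, we have not treated product aggregates. A product over a large domain magnifies relative errors, so this extension appears to depend on the first question.

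\end{document}
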